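# Heavy Tails from Adam: Power-Law Weight Spectra at Large Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why do trained weight matrices have power-law spectra when their entries are light-tailed? We prove that Adam alone can cause this. Train a wide deep network from Gaussian initialization for any fixed number of steps, with batch size $B\ge4$. Then the $j$th singular value of the change in each hidden weight matrix has order $j^{-B/(2B-2)}$, up to logarithms, for all $j$ up to a constant fraction of the width. In the usual convention the tail exponent is $2-1/B$. Under mild nondegeneracy conditions, it does not depend on the data, depth, momentum, or number of steps. The weights themselves obey this law in residual networks with small initialization, and in ordinary MLPs after one large step. The proof treats an Adam update as a nonlinear outer product with a singular kernel, and determines its spectrum by hyperplane cuttings and Fourier analysis.

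# 1 Introduction

At initialization, the spectrum of a weight matrix follows the Marchenko–Pastur law. Martin and Mahoney [1] found that after training its upper tail often resembles a power law, and the fitted exponent is now used to judge and tune models. What produces this tail has remained an open problem.

**Can the Optimizer Alone Create a Power Law?** Three observations constrain an answer. The entries of trained matrices are not heavy-tailed [1, 2]. Adam produces the tail on isotropic Gaussian data, in experiments where SGD produces at most a spike [3]. The tail can also appear after a few steps, without gradient noise [4]. As Kothapalli et al. [4] point out, theories of stationary behavior do not explain this. The problem is to derive a power law, and its exponent, from finitely many actual iterates of an optimizer, without assuming a power law anywhere in the input. We solve it for Adam at fixed batch size and large width.

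**The Spectrum of a Nonlinear Outer Product.** A gradient on $B$ examples has entries $\langle u_\alpha,v_\beta\rangle$ with $u_\alpha,v_\beta\in\mathbb R^B$. Yang and Littwin [5] observed that an adaptive update is therefore a *nonlinear outer product*: a fixed kernel evaluated on two clouds of nearly iid points. They used this to compute the limit of the network function.

We ask for the singular values of that kernel. Adam's normalization makes it singular wherever all past gradients vanish, and the geometry of this singular set determines a power law.

**Contributions**

- We determine the spectral exponent of Adam's updates in deep networks, over any fixed window of steps (Theorem 2.4). We also treat full-batch training (Theorem 2.5).
- We deduce power laws for a positive fraction of the eigenvalues of the weights themselves (Corollaries 2.6 and 2.7).
- The upper bound is deterministic and holds for every sequence of rank-$B$ gradients (Theorem 2.9).
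- The lower bound holds in any architecture satisfying a regularity condition (Theorem 2.11). We verify that condition for MLPs and residual networks.

**Scope.** The batch size and number of steps stay fixed as the width grows, and our constants depend on both. Our exponents lie in $[7/4,2)$. We do not explain fitted exponents above 2, nor treat batches proportional to the width, as in the experiments of [4].

## 1.1 Related Work

**Heavy-Tailed Spectra.** Multiplicative noise can give SGD a heavy-tailed stationary law [6, 7], but then the entries are heavy-tailed too. Hodgkinson, Wang and Mahoney [2] obtain heavy-tailed spectra from a random matrix ansatz. Defilippis et al. [8] relate the spectra of shallow networks to a power law assumed in the target.

For finitely many actual steps, Ba et al. [9] prove that one gradient step creates a spike, and [4] finds the corresponding learning rate for Adam. The multistep heavy tails in [3, 4] are empirical. Liu [10] proves a law for their onset time under full-batch Adam, within a closed Gaussian state-evolution model. To our knowledge, no earlier work derives a power-law spectrum with its exponent from the actual Adam iterates of a network.

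**Tensor Programs.** We use the maximal update parametrization ($\mu$P) [11, 5]. From [5] we take nonlinear outer products and the idea of coupling a network to iid vectors up to a small error. The Master Theorem there requires pseudo-Lipschitz update functions, which excludes the singularity we need. Chapter 4 adapts its proof, which rests on Gaussian conditioning [12].

**Halfspaces.** The spectrum of the sign kernel on the uniform sphere is classical [13]. Decomposing point–hyperplane problems by cuttings is standard in range searching [14, 15]. Counting incidences through Radon transform estimates is the method of [16], and our passage from integrals to sums follows Gallagher's proof of the large sieve [17].

## 1.2 Notations

The width is $n$, and $\alpha,\beta\in[n]$ index neurons. "Whp" means with probability tending to 1 as $n\to\infty$. Positive constants $c,C$ may change from line to line and never depend on $n$ or $j$.

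We write $\sigma_j(A)$ for the $j$th largest singular value and $\|A\|_p$ for the Schatten norm. Thus $p=1,2,\infty$ give the nuclear, Frobenius and operator norms. As in [5], the *ket* $|x\rangle$ is the random variable whose iid samples approximate the entries of a vector $x$. Throughout,
$$B\ge4,\qquad d=B-1,\qquad \gamma=\frac12+\frac1{2d}=\frac{B}{2B-2}.$$

# 2 Exposition of Main Results

We first treat two concrete networks, then state the general theorems behind them. Proofs are in Chapters 3 and 4.

## 2.1 Optimizers

**Definition 2.1.** An *Adam-type* optimizer applies entrywise the functions
$$Q_t^\epsilon(g_0,\dots,g_t)=\frac{\sum_{s\le t}\mu_{ts}g_s}{\sqrt{\sum_{s\le t}\nu_{ts}g_s^2+\epsilon^2}},$$
where all $\nu_{ts}>0$, the vector $(\mu_{ts})_s$ is nonzero, and $0/0=0$.

This covers Adam [18] with $0\le\beta_1<1$ and $0<\beta_2<1$, as well as RMSProp and Adagrad. As a function of $(g,\epsilon)$, $Q_t$ is smooth away from the origin and invariant under positive scaling. So it is bounded, and its derivatives are bounded on $\{|g|\ge c\}$, uniformly in $\epsilon$.

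## 2.2 Setup

**Setup 2.2.** Fix the input dimension and a depth $L\ge2$. On input $\xi$, let
$$h^1=w^1\xi,\qquad x^l=\phi(h^l),\qquad h^l=\iota\,h^{l-1}+W^lx^{l-1}\ \ (2\le l\le L),\qquad f=\tfrac1n w^{L+1\top}x^L .$$
Initially $w^1,w^{L+1}$ have iid $\mathcal N(0,1)$ entries and $W^l=\delta G^l$, where $G^l$ has iid $\mathcal N(0,1/n)$ entries. All are independent. The *plain* network has $\iota=0$ and $\delta=1$. The *residual* network has $\iota=1$ and $0\le\delta\le n^{-1/2}$.

The scaled backward vectors $dh^l=n\nabla_{h^l}f$ satisfy
$$dh^L=w^{L+1}\odot\phi'(h^L),\qquad dh^{l-1}=\iota\,dh^l+\phi'(h^{l-1})\odot W^{l\top}dh^l .$$

Step $t$ uses a deterministic batch $\xi_t$ with $B$ columns, so $h_t^l,x_t^l,dh_t^l$ are $n\times B$ matrices. The error signal is $\chi_t=\mathcal E_t(f_t)\in\mathbb R^B$. Put $u_t^l=dh_t^l\operatorname{Diag}(\chi_t)$. The gradients of $w^1$, $W^l$ and $w^{L+1}$, multiplied by $n$, are
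$$u_t^1\xi_t^\top,\qquad u_t^lx_t^{l-1\top},\qquad x_t^L\chi_t .$$
These are fed to $Q_t^\epsilon$. We subtract $\eta_tQ_t^\epsilon$ from $w^1$ and $w^{L+1}$, and $\eta_tQ_t^\epsilon/n$ from $W^l$. This is $\mu$P. The $\eta_t>0$ are fixed, and $\epsilon=\epsilon_n\to0$, with $\epsilon=0$ allowed.

We study a window of steps $0\le S<T$, and write $k=\min(S+2,T)$.

**Assumption 2.3.**

1. $\phi$ is real-analytic and takes both signs. The derivatives $\phi',\phi''$ are bounded, and $\phi'$ is not periodic (in particular, not constant).
2. Each $\mathcal E_t$ is Lipschitz and its coordinates never vanish.
3. The inputs in the first $k$ batches are linearly independent and have no zero coordinate.

Item 1 holds for tanh, GELU and SiLU. Item 2 holds for logistic loss with any $\pm1$ labels. Batches after the first $k$ are arbitrary.

## 2.3 Intuition from One Step

With $\epsilon=0$, the first update is a multiple of $[\operatorname{sgn}\langle u_\alpha,v_\beta\rangle]$. Suppose both clouds were uniform on the sphere $S^d$. The sign kernel has eigenvalues of size $i^{-(d+1)/2}$ on harmonics of odd degree $i$ [13], and there are order $i^d$ harmonics up to that degree. This suggests singular values $j^{-\gamma}$.

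In a network the clouds are finite, dependent and nonuniform. Later steps also mix many gradients and could cancel earlier ones. None of this changes the exponent.

## 2.4 The Power Law

**Theorem 2.4 (Power Law for Updates).** Adopt Setup 2.2 and Assumption 2.3, and fix $2\le l\le L$. There is a sequence $J_n\to\infty$ such that whp
$$c\,j^{-\gamma}\le\sigma_j(W_T^l-W_S^l)\le C\,j^{-\gamma}(\log 2j)^{T\gamma}\qquad\text{for all }1\le j\le J_n .$$
If $S=0$, one can take $J_n=c\min(n,\epsilon^{-d})$. The upper bound holds for every $j$, and its logarithm can be dropped if $T=1$ and $\epsilon=0$.

Changing the batch is not what causes the tail.

**Theorem 2.5 (Full Batch).** Suppose every step uses the same $B$ inputs, which are linearly independent and have no zero coordinate. With this in place of Assumption 2.3(3), Theorem 2.4 holds for the plain network, $S=0$ and $l\ge3$.

## 2.5 From Updates to Weights

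An eigenvalue density proportional to $\lambda^{-(2-1/B)}$ corresponds to a count of eigenvalues above $\lambda$ proportional to $\lambda^{-(1-1/B)}$. We state the results as counts. Note that $1/(2\gamma)=1-1/B$.

**Corollary 2.6 (One Step, Standard Initialization).** In the plain network, let $\epsilon=0$ and allow $\eta_0\ge n^\gamma$ to depend on $n$. This includes a width-independent hidden learning rate $\eta_0/n$. Put $\widetilde W=n^\gamma W_1^l/\eta_0$. Whp, for all $C\le\lambda\le cn^{2\gamma}$,
$$c\,\lambda^{-(1-1/B)}\le\frac1n\#\{j:\sigma_j(\widetilde W)^2>\lambda\}\le C\,\lambda^{-(1-1/B)} .$$

*Proof.* The first gradient does not depend on $\eta_0$. By Theorem 2.4, the rescaled update has singular values at most $C(n/j)^\gamma$, and at least $c(n/j)^\gamma$ for $j\le cn$. The rescaled initialization has norm at most 3 whp, so it moves each singular value by at most 3. ∎

**Corollary 2.7 (Any Number of Steps).** In the residual network, let $\epsilon\le n^{-1/d}$ and fix $T\ge1$. Whp, for all $\max(36\delta^2,n^{-2\gamma})\le\lambda\le c$,
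$$c\,\lambda^{-(1-1/B)}\le\#\{j:\sigma_j(W_T^l)^2>\lambda\}\le C\,\lambda^{-(1-1/B)}\log^T(1/\lambda).$$

*Proof.* Whp $\|W_0^l\|_\infty\le3\delta\le\sqrt\lambda/2$. Invert the bounds of Theorem 2.4 with $S=0$. ∎

If $\delta=n^{-1/2}$, the initial entries are as large as one Adam step, and the tail contains at least $cn^{1-1/B}$ eigenvalues. If $\delta\le n^{-\gamma}$, it contains a positive fraction of them. In both corollaries each weight is a Gaussian plus a term bounded by a constant times the learning rate, so the entries are light-tailed.

**Remark 2.8 (Comparison with SGD).** SGD, with or without momentum, changes $W^l$ by a matrix of rank at most $BT$. At any learning rate, at most $BT$ singular values can exceed $\|W_0^l\|_\infty$.

## 2.6 Power Laws for Any Architecture

Now let $g_0,\dots,g_{T-1}$ be any $n\times n$ matrices with entries $\langle u_{t\alpha},v_{t\beta}\rangle$, where $u_{t\alpha},v_{t\beta}\in\mathbb R^B$. Put
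$$\Delta=-\frac1n\sum_{t=S}^{T-1}\eta_tQ_t^\epsilon(g_0,\dots,g_t).$$

**Theorem 2.9 (Upper Bound).** For all $j$ and all $\epsilon\ge0$,
$$\sigma_j(\Delta)\le Cj^{-\gamma}(\log2j)^{T\gamma},$$
where $C$ depends only on $B$, $T$, the optimizer and the learning rates. If $T=1$ and $\epsilon=0$, the logarithm can be dropped.

**Definition 2.10.** Random factors $u,v$ are *regular* if the following hold.

- **(R1)** Whp, $\frac1n\sum_\alpha(|u_{t\alpha}|^2+|v_{t\alpha}|^2)\le C$ for all $t<T$.
- **(R2)** There is a random vector $|u\rangle\in(\mathbb R^B)^k$, with iid copies $\bar u_1,\dots,\bar u_n$, such that $\frac1n\sum_\alpha|u_{t\alpha}-\bar u_{t\alpha}|^2$ is $o_P(1)$ for $t<k$ and $o_P(n^{-2/3})$ for $t=0$. The same holds for $v$.
- **(R3)** The law of $|u\rangle$ has a nonzero absolutely continuous part. The law of $|v\rangle$ has a density that is positive almost everywhere near the origin.

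No independence between $u$ and $v$ is required.

**Theorem 2.11 (Lower Bound).** Suppose the factors are regular and $\epsilon\to0$. For some $J_n\to\infty$, whp $\sigma_j(\Delta)\ge cj^{-\gamma}$ for all $j\le J_n$. If $S=0$, one can take $J_n=c\min(n,\epsilon^{-d})$.

**Theorem 2.12 (Regularity).** Under the hypotheses of Theorem 2.4 or 2.5, the rows of $u_t=u_t^l$ and $v_t=x_t^{l-1}$ are regular.

These three theorems together give Theorems 2.4 and 2.5.

## 2.7 Proof Sketch

**Part 1: Upper Bound.** We cut the matrix into rectangles on which no gradient changes sign and one rank-one term dominates all others. Scale invariance lets us divide by that term, after which Adam is a smooth function of bounded variables. The number and sizes of the rectangles give the exponent.

**Part 2: Lower Bound.** We pass to a submatrix near a point where $g_0=\dots=g_S=0$ but $g_{S+1}\ne0$. Step $S$ is singular there. Every later step is smooth there, because its denominator contains $g_{S+1}$, so it cannot cancel the singularity. We detect the singularity at each scale with an oscillating test matrix of small operator norm.

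# 3 Proofs of the Spectral Bounds

## 3.1 Basic Tools

A *rectangle* is an index set $R=I\times I'$, and $|R|=|I||I'|$.

**Lemma 3.1 (Smooth Kernels).** Let $\Psi$ be smooth on a fixed neighborhood of a product $X\times X'$ of compact sets. For any points $y_\alpha\in X$ and $y'_\beta\in X'$, the matrix $[\Psi(y_\alpha,y'_\beta)]_R$ has nuclear norm at most $C|R|^{1/2}$. The constant depends on $\Psi$ only through bounds on finitely many derivatives.

*Proof.* Multiply by a smooth cutoff and expand in a Fourier series on a large torus. The coefficients are absolutely summable. Each Fourier mode gives a rank-one matrix of nuclear norm $|R|^{1/2}$. ∎

A *protocol partition* of $R$ is obtained by repeatedly splitting one of the current rectangles along its rows or along its columns.

**Lemma 3.2.** For a protocol partition $\mathcal P$ and $1\le p\le2$, we have $\|A\|_p^p\le\sum_{R'\in\mathcal P}\|A_{R'}\|_p^p$.

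*Proof.* For a row split, $A^\top A=A_1^\top A_1+A_2^\top A_2$. The map $X\mapsto\operatorname{tr}X^{p/2}$ is subadditive on positive semidefinite matrices [19]. Transpose for column splits, and iterate. ∎

A hyperplane *crosses* a simplex if it meets its interior.

**Theorem 3.3 (Hierarchical Cuttings; Chazelle [14], see also [15]).** For each $d\ge1$ there are $q>1$ and $C$ with the following property. Given $n'$ hyperplanes in general position in $\mathbb R^d$, there are successively finer subdivisions $\Xi_0=\{\mathbb R^d\},\Xi_1,\dots,\Xi_{i_*}$ into closed, possibly unbounded simplices, with $q^{i_*}\ge n'$. The subdivision $\Xi_i$ has at most $Cq^{id}$ simplices, each crossed by at most $n'q^{-i}$ hyperplanes.

## 3.2 Proof of the Upper Bound

Call a matrix *one-signed* if it equals $\pm\sum_iy_iy_i'^\top$ for entrywise nonnegative vectors, with the number of terms bounded in terms of $d$. The next lemma holds for every $d\ge1$. Put $p_d=2d/(d+1)$.

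**Lemma 3.4.** Let $p_d<p\le2$. Every matrix of rank at most $d+1$ on $R$ has a protocol partition $\mathcal P$ into one-signed blocks with
$$\sum_{R'\in\mathcal P}|R'|^{p/2}\le\frac{C_d}{p-p_d}\,|R|^{p/2}.$$

*Proof.* Write the entries as $\langle u_\alpha,v_\beta\rangle$ with vectors in $\mathbb R^{d+1}$. We may assume these vectors are generic. Indeed, there are finitely many partitions, and one-signedness passes to limits: normalize $\max y_i=1$, so that $y'_i$ is bounded by the entries of the matrix.

Split the rows by the sign of the first coordinate of $u_\alpha$. In each part, the $u_\alpha$ are multiples, all of one sign, of points $(1,z_\alpha)$. Each column defines an affine function of $z\in\mathbb R^d$. Apply Theorem 3.3 to the zero sets of these functions, and assign each row a nested chain of simplices containing $z_\alpha$.

For each simplex, keep the rectangle formed by its rows and the columns crossing it. To descend one level, split these rows among the child simplices. For each child, split the columns into those crossing it, those nonnegative on it, and those nonpositive on it.

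The last two classes give one-signed blocks. To see this, note that the closed cone over the child has boundedly many generators. Each $(1,z_\alpha)$ is a nonnegative combination of them, and each such column has one weak sign on all of them. At level $i_*$ at most one column remains per simplex, and we split its rows by sign.

The blocks finished at level $i$ have at most $C|I'|q^{-i}$ columns. Each row lies in boundedly many of them, and there are at most $Cq^{id}$ of them. By Hölder's inequality they contribute at most
$$C(|I'|q^{-i})^{p/2}(q^{id})^{1-p/2}|I|^{p/2}=C|R|^{p/2}q^{-i(d+1)(p-p_d)/2}.$$
Sum over $i$. ∎

*Proof of Theorem 2.9.* Return to $d=B-1$, so that $p_d=1/\gamma$. Fix $t<T$ and $p\in(p_d,2]$.

Apply Lemma 3.4 to $g_0$, then to $g_1$ within each block, and so on up to $g_t$. On each resulting block, every $g_s$ is, up to sign, a sum of boundedly many nonnegative rank-one *terms*. Count the constant matrix $\epsilon$ as one more term.

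Next apply Lemma 3.4, with $d=1$, to the difference of each pair of terms in turn. Each application costs a bounded factor, since $p-1\ge1/2$. We obtain a protocol partition $\mathcal P$ with
$$\sum_{R\in\mathcal P}|R|^{p/2}\le Cn^p(p-p_d)^{-T},$$
such that on each block one term $z_*$ dominates all others entrywise.

On rows or columns where $z_*$ vanishes, so does $Q_t^\epsilon$. Elsewhere, every ratio $z/z_*$ is a nonnegative rank-one matrix with entries at most 1. It can therefore be written $yy'^\top$ with entries of $y,y'$ in $[0,1]$.

The vector $(g,\epsilon)/z_*$ is a polynomial in these row and column variables. Its coordinate containing $z_*$ has absolute value at least 1 on the whole cube. By scale invariance, $Q_t^\epsilon(g)$ is one of finitely many smooth functions of these variables. Lemmas 3.1 and 3.2, followed by the triangle inequality over $t$, give
$$\sigma_j(\Delta)\le j^{-1/p}\|\Delta\|_p\le Cj^{-1/p}(p-p_d)^{-T/p}.$$
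Choose $p=p_d+(2-p_d)/\log(ej)$ to obtain the stated bound.

It remains to treat $\operatorname{sgn}(g_0)$, first for generic factors. Stop the construction in Lemma 3.4 at level $i$, and set the at most $n^2q^{-i}$ unfinished entries to zero. Rows in the same part and the same simplex are now equal, so the rank is at most $Cq^{id}$. Taking $i$ maximal with $Cq^{id}\le j$ gives
$$\sigma_{2j}(\operatorname{sgn}g_0)\le(n^2q^{-i}/j)^{1/2}\le Cnj^{-\gamma}.$$
For bounded $j$ the claim is trivial.

For general factors, delete the zero rows and replace all $v_\beta$ by $v_\beta\pm z$, with $z$ small and generic. The two resulting sign matrices have no zero entries, so they also arise from generic factors. Their average is $\operatorname{sgn}(g_0)$. ∎

## 3.3 Proof of the Lower Bound

Put $m=S+1$ and $D=md$. On $\mathbb R^m$, let $\mathcal D=(\partial_0\cdots\partial_S)^d$.

### 3.3.1 A Test Function for the Singularity

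**Lemma 3.5.** Let $F(z)=Q_S^0(\rho\odot z)$, where $\rho$ has no zero coordinate. There is $\psi_0\in C_c^\infty(\mathbb R^m)$ such that $\psi=\mathcal D\psi_0$ vanishes near the origin and $\int\psi F>0$.

*Proof.* After rescaling coordinates, $F(z)=\ell(z)/|z|$ for a nonzero linear form $\ell$. It suffices to make the integral nonzero.

If $m=1$, take $\psi_0(z)=z^{d-1}$ near 0. Then $\int\psi\operatorname{sgn}=-2(d-1)!$.

If $m\ge2$, it suffices to show that $\mathcal DF$ is not identically zero away from the origin. Otherwise the distribution $\mathcal DF$ is supported at the origin, and its Fourier transform is a polynomial. Now $F$ is a directional derivative of $|z|$, whose Fourier transform on $\tau\ne0$ is a nonzero multiple of $|\tau|^{-m-1}$. Hence
$$\ell(\tau)\prod_s\tau_s^d=P(\tau)|\tau|^{m+1}$$
for a real polynomial $P$. After squaring, $|\tau|^2$ divides a product of real linear forms. This is impossible, since $|\tau|^2$ is irreducible over $\mathbb R$. ∎

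### 3.3.2 Matrices Supported Near the Singular Set

Write $a\in\mathbb R^D$ as $m$ blocks $(a_s^0,a_s')\in\mathbb R\times\mathbb R^{d-1}$, and likewise $b$. Define $\Gamma(a,b)\in\mathbb R^m$ by
$$\Gamma_s=a_s^0+b_s^0+a_s'\cdot b_s' .$$

Let $I,I'\subseteq[n]$, and let points $(a_\alpha)_{\alpha\in I}$ and $(b_\beta)_{\beta\in I'}$ lie in a fixed cube $\Omega$. In this subsection we assume they are *spread*: for every $r\in[r_*,1]$, every cube of side $r$ contains at most $M'nr^D$ points of either family. Constants may depend on $\Omega$, $M'$ and the test functions, but not on $r$ or $r_*$.

For $r\in[r_*,1]$ put $N=r^{-D}$. Then
$$r^m=N^{1-2\gamma},\qquad r^{m(d+1)/2}=N^{-\gamma}.$$

**Lemma 3.6.** Fix $C_0$.

1. For any $a\in\Omega$, at most $Cnr^m$ indices $\beta$ satisfy $|\Gamma(a,b_\beta)|\le C_0r$.
2. Let $\Psi(z;y,y')$ be smooth and supported in $|z|\le C_0$, and let $y_\alpha,y'_\beta$ lie in fixed compact sets. Then
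$$\big\|[\Psi(\Gamma(a_\alpha,b_\beta)/r;y_\alpha,y'_\beta)]\big\|_1\le CnN^{1-\gamma}.$$
The constant depends on $\Psi$ only through $C_0$ and bounds on finitely many derivatives.

*Proof.* (1) Once $b'$ is confined to a cube of side $r$, the condition confines $b^0$ to a ball of radius $Cr$. So $Cr^{m-D}$ cubes of side $r$ cover the set in question.

(2) Divide $\Omega$ into $O(N)$ cubes of side at most $r$, and fix a point $a^c$ in each. Each cube holds at most $Cn/N$ rows. These rows vanish outside the $Cnr^m$ columns with $|\Gamma(a^c,b_\beta)|\le Cr$.

Since $\Gamma$ is affine in $a$, the entries of this block are a fixed smooth function of the bounded row variables $((a_\alpha-a^c)/r,y_\alpha)$ and the bounded column variables $(\Gamma(a^c,b_\beta)/r,b_\beta,y'_\beta)$. By Lemma 3.1, the total nuclear norm is at most $CN(n^2r^m/N)^{1/2}=CnN^{1-\gamma}$. ∎

**Lemma 3.7.** For $\psi\in C_c^\infty(\mathbb R^m)$, let $H_r[\psi]=[\psi(\Gamma(a_\alpha,b_\beta)/r)]$.

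1. If $\int\psi=0$, then $\|H_r[\psi]\|_\infty\le Cnr^{m+1}$.
2. If $\psi\in\mathcal DC_c^\infty$, then $\|H_r[\psi]\|_\infty\le CnN^{-\gamma}$.

*Proof.* First consider the integral operator with kernel $\psi(\Gamma/r)$ on $L^2(\Omega^+)$, where $\Omega^+$ is $\Omega$ enlarged by 1 in each direction. Letting $a^0,b^0$ range over all of $\mathbb R^m$ can only increase its norm. Take the Fourier transform in these variables. At frequency $\tau$, the kernel in the remaining variables is
$$r^m\hat\psi(r\tau)\prod_se^{\mathrm i\tau_sa'_s\cdot b'_s}.$$

By Plancherel's theorem, the $s$th factor has norm at most $C|\tau_s|^{-(d-1)/2}$. It also has norm at most $C$, since the domain is bounded. So the operator norm is at most
$$Cr^m\sup_\tau|\hat\psi(r\tau)|\prod_s(1+|\tau_s|)^{-(d-1)/2}.\tag{1}$$
In case 1, $|\hat\psi(\tau)|\le C|\tau|$ and $d\ge3$, so (1) is at most $Cr^{m+1}$. In case 2, $|\hat\psi(\tau)|\le C\prod_s|\tau_s|^{(d-1)/2}$, so (1) is at most $Cr^{m(d+1)/2}$.

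Now pass to the points. The Sobolev inequality on cubes of side $r$, together with spreadness, gives for every smooth $\varphi$
$$\sum_\alpha|\varphi(a_\alpha)|^2\le Cn\sum_{|\mathbf i|\le D}r^{2|\mathbf i|}\|\partial^{\mathbf i}\varphi\|_{L^2(\Omega^+)}^2 .$$
Apply this in $a$, and then by duality in $b$. It follows that $\|H_r[\psi]\|_\infty$ is at most $Cn$ times the largest operator norm of the kernels
$$r^{|\mathbf i|+|\mathbf i'|}\partial_a^{\mathbf i}\partial_b^{\mathbf i'}\psi(\Gamma/r),\qquad|\mathbf i|,|\mathbf i'|\le D .$$
Each of these is a finite sum of derivatives of $\psi$, evaluated at $\Gamma/r$ and multiplied by monomials in $a$, $b$ and $r$. Both hypotheses are preserved under differentiation, so the bounds on (1) apply to every term. ∎

### 3.3.3 Proof of Theorem 2.11

**Step 1: Localization.** Choose $u^*$ in the support of the absolutely continuous part of the law of $|u\rangle$, such that every $u_s^*$ has nonzero first coordinate. Choose $v^*$ in the open neighborhood from (R3) such that, for $s\le S$, the second coordinate of $v_s^*$ is nonzero and $\langle u_s^*,v_s^*\rangle=0$. If $T>S+1$, also require $\langle u_{S+1}^*,v_{S+1}^*\rangle\ne0$.

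Near these points, define coordinates $a(u),b(v)\in\mathbb R^D$ by
$$u_s=u_s^{(1)}\,(1,a_s^0,a_s'),\qquad v_s=v_s^{(2)}\,(b_s^0,1,b_s')\qquad(s\le S).$$
With $\rho_s=u_s^{(1)}v_s^{(2)}$, we have $(g_0,\dots,g_S)=\rho\odot\Gamma(a,b)$.

Take $F$ and $\psi$ from Lemma 3.5 with $\rho=\rho(u^*,v^*)$. Choose $\psi_+\in C_c^\infty$ with $\psi_+\ge|\psi|$, and choose $\omega>0$ so small that
$$\kappa=\psi F-\omega\psi_+\in C_c^\infty\quad\text{satisfies}\quad\int\kappa>0 .$$

By continuity, we can choose $c_0>0$ and small open balls $O,O'$ around $u^*,v^*$ so that the following hold on the closed doubled balls. The coordinates $a,b$ are smooth, and $\rho$ has no zero coordinate. If $T>S+1$, then $|g_{S+1}|\ge c_0$. Finally,
$$\psi(z)\,Q_S^{e}(\rho\odot z)\ge\kappa(z)\qquad\text{for all }z\text{ and }0\le e\le c_0.\tag{2}$$
Here we used that the support of $\psi$ avoids the origin.

**Step 2: Bounded Densities.** Remove from $O$ a null set carrying the singular part of the law of $|u\rangle$. The maps $a,b$ are submersions. So they send the two laws, restricted to $O$ and $O'$, to measures with densities $\pi_\infty,\pi'_\infty$.

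Let $E\subseteq O$ and $E'\subseteq O'$ be the sets where $\pi_\infty(a(u))\le M$ and $\pi'_\infty(b(v))\le M$. Let $\pi,\pi'\le M$ be the corresponding restricted densities. Define
$$\mathcal I(z)=\int\pi(a)\,\pi'\big((z_s-a_s^0-a_s'\cdot b_s',\,b_s')_s\big)\,da\,db' .$$

The density $\pi_\infty$ has positive mass in every neighborhood of $a(u^*)$. The density $\pi'_\infty$ is positive almost everywhere near $b(v^*)$, and $\Gamma(a(u^*),b(v^*))=0$. By monotone convergence, $\mathcal I(0)>0$ for some $M\ge1$, which we fix.

Continuity of translations in $L^1$ shows that $\mathcal I$ is continuous. Hence, as $r\to0$,
$$\Phi_\infty(r):=r^{-m}\iint\kappa(\Gamma/r)\,\pi(a)\pi'(b)\,da\,db=\int\kappa(z)\mathcal I(rz)\,dz\longrightarrow A:=\mathcal I(0)\int\kappa>0 .$$

**Step 3: Choosing the Submatrix.** By (R2) and Markov's inequality, there is a deterministic $r_n\to0$, with $r_n\ge\max(n^{-1/D},\epsilon)$, such that all but $o_P(n)$ indices have coupling error at most $r_n$ at all steps $s\le S$. If $S=0$, we can take $r_n=\max(n^{-1/d},\epsilon)$, because $d\ge3$. Let $r_*=\Lambda r_n$, where the constant $\Lambda\ge\max(1,1/c_0)$ is chosen in Step 4.

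Start with the indices $\alpha$ for which $\bar u_\alpha\in E$. Divide $\mathbb R^D$ into cubes of side $r_*$, and put $n_0=Mnr_*^D\ge\Lambda^D$. In each cube keep at most $\lceil2n_0\rceil$ of the points $a(\bar u_\alpha)$.

The original count $X$ in a cube is binomial with mean at most $n_0$. Thus
$$\mathbb E(X-2n_0)_+\le\operatorname{Var}(X)/n_0\le\mathbb EX/n_0 .$$
So at most $n/\Lambda^D$ indices are removed in expectation. Changing one sample changes this number by at most 1, so whp it is at most $2n/\Lambda^D$.

Also remove $\alpha$ if any of the following holds:

- its coupling error at some step $s\le S$ exceeds $r_n$;
- $(u_{t\alpha})_{t<k}$ lies outside the doubled ball;
- $\max_{t<T}|u_{t\alpha}|>\Lambda$.

Call the remaining set $I$, and construct $I'$ in the same way from $v$. By (R1) and (R2), whp at most $Cn/\Lambda^2$ indices have been removed in total.

The actual points $a_\alpha=a(u_\alpha)$ lie within $Cr_*$ of $a(\bar u_\alpha)$, and similarly for $b_\beta=b(v_\beta)$. So they are spread, with a constant $M'$ *independent of $\Lambda$*.

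**Step 4: The Singularity Is Visible at Every Scale.** Let
$$\Phi(r)=n^{-2}r^{-m}\sum_{I\times I'}\kappa(\Gamma(a_\alpha,b_\beta)/r).$$
The function $\kappa-2^{-m}\kappa(\cdot/2)$ has integral zero. Lemma 3.7(1) therefore gives $|\Phi(r)-\Phi(2r)|\le C_1r$ for $r\in[r_*,1]$, with $C_1$ independent of $\Lambda$.

Fix a dyadic $r_0\le1$ with $C_1r_0\le A/4$ and $\Phi_\infty(r_0)\ge3A/4$. Apply the law of large numbers to each iid cloud separately. Their product empirical measure then converges, and Step 3 gives
$$\Phi(r_0)\ge\Phi_\infty(r_0)-C\Lambda^{-2}r_0^{-m}-o_P(1).$$
Fix $\Lambda$ so large that $\Phi(r_0)\ge A/2$ whp. Summing the dyadic differences, $\Phi(r)\ge A/4$ for all dyadic $r\in[r_*,r_0]$.

Let $K$ be the restriction of $Q_S^\epsilon(g_0,\dots,g_S)$ to $I\times I'$. Since $\epsilon/r\le c_0$, scale invariance and (2) give, for these $r$,
$$\operatorname{tr}(H_r[\psi]^\top K)\ge n^2r^m\Phi(r)\ge cn^2N^{1-2\gamma}.\tag{3}$$

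**Step 5: From the Pairing to Singular Values.** We first show that
$$\sum_{i\le j}\sigma_i(K)\le Cnj^{1-\gamma}\qquad(j\le r_*^{-D}).\tag{4}$$
Let $\theta\in C_c^\infty$ equal 1 on a ball around the origin containing the range of $\Gamma$. Put $\vartheta=\theta-\theta(2\,\cdot)$, which vanishes near the origin. Take the smallest dyadic $r\ge j^{-1/D}$, and split $K$ entrywise using
$$1=\theta(\Gamma/r)+\sum_{r<r'\le1,\ r'\text{ dyadic}}\vartheta(\Gamma/r').$$

By Lemma 3.6(1), the first piece has Frobenius norm at most $Cnr^{m/2}\le Cnj^{1/2-\gamma}$. It contributes at most $Cnj^{1-\gamma}$ to (4).

The piece at scale $r'$ has entries $\vartheta(z)Q_S^{\epsilon/r'}(\rho\odot z)$ at $z=\Gamma/r'$. This is smooth in $(z,u,v)$, uniformly in $\epsilon/r'$. By Lemma 3.6(2), its nuclear norm is at most $Cn(r')^{-D(1-\gamma)}$. Since $\gamma<1$, these bounds sum to at most $Cnj^{1-\gamma}$. This proves (4).

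Now let $r\in[r_*,r_0]$ be dyadic and $H=H_r[\psi]$. Combine (3) with von Neumann's trace inequality, (4), and Lemmas 3.6(2) and 3.7(2):
$$cn^2N^{1-2\gamma}\le\|H\|_\infty\sum_{i\le j}\sigma_i(K)+\sigma_j(K)\|H\|_1\le Cn^2N^{-\gamma}j^{1-\gamma}+CnN^{1-\gamma}\sigma_j(K).$$
If $N\ge C_2j$ for a large constant $C_2$, the first term on the right is at most half the left side. For every $j\le cr_*^{-D}$ there is an admissible $r$ with $C_2j\le N\le Cj$. Therefore
$$\sigma_j(K)\ge cnj^{-\gamma}\qquad(j\le cr_*^{-D}).$$

**Step 6: Later Steps Cannot Cancel It.** On $I\times I'$ we have $-n\Delta=\eta_SK+K'$, where $K'$ collects the steps $t>S$, if any. For those steps all factors are bounded by $\Lambda$, and $|g_{S+1}|\ge c_0$.

Insert a smooth cutoff in $g_{S+1}$ that vanishes near zero and equals 1 for $|g_{S+1}|\ge c_0$. This leaves $K'$ unchanged and exhibits its entries as a smooth function of the factors, uniformly in $\epsilon$. By Lemma 3.1, $\|K'\|_1\le Cn$, so $\sigma_j(K')\le Cn/j$.

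Passing to a submatrix cannot increase singular values. By Weyl's inequality,
$$\sigma_j(\Delta)\ge\frac{\eta_S\sigma_{2j}(K)-\sigma_j(K')}{n}\ge cj^{-\gamma}-C/j .$$
Since $\gamma<1$, this proves the bound for $j_0\le j\le cr_n^{-D}$, with $j_0$ a constant. Smaller $j$ follow by monotonicity. Take $J_n=cr_n^{-D}$. ∎

# 4 Proof of Regularity

We prove Theorem 2.12. Sections 4.1–4.3 use Assumption 2.3, and Section 4.4 treats the full batch.

## 4.1 Boundedness

Whp $\|G^l\|_\infty\le3$ for all $l$, and the entries of $w_0^1,w_0^{L+1}$ have bounded mean square. Since $Q_t$ is bounded, $\|W_t^l\|_\infty$ and the mean squares of $w_t^1,w_t^{L+1}$ stay bounded for $t<T$. The forward and backward recursions then give (R1).

## 4.2 Coupling to IID Vectors

We go through the steps $t<k$ in the order of computation. Along the way we construct independent standard Gaussian columns, beginning with those of $w_0^1$ and $w_0^{L+1}$. Let $\zeta_\alpha$ be their $\alpha$th row.

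To each vector $x$ we assign a ket $|x\rangle$, a function of a standard Gaussian vector with at most linear growth. Let $\bar x_\alpha$ be this function evaluated at $\zeta_\alpha$. We show by induction that
$$\tfrac1n|x-\bar x|^2=o_P(1),\quad\text{and}\quad\tfrac1n|x-\bar x|^2=O_P(n^{-1}\log^Cn)\ \text{ during step }0.\tag{5}$$
This implies (R2). The induction needs two facts about kets already constructed, which Section 4.3 supplies:

- **(F1)** In the plain network, the kets of the inputs to each $G^l$ are linearly independent, and so are those of the inputs to each $G^{l\top}$.
- **(F2)** The limiting first gradient of each parameter entry is nonzero almost surely.

**Scalars and Coordinatewise Operations.** By (5) and a variance bound, normalized inner products converge to the corresponding expectations. During step 0 the error is $O_P(n^{-1/2}\log^Cn)$. The same holds for $f_t$ and $\chi_t$. Write $\mathring\chi_t$ for the limit of $\chi_t$.

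Lipschitz coordinatewise maps preserve (5). For a product $\phi'(h)\odot y$, the only additional term is $(\phi'(h)-\phi'(\bar h))\odot\bar y$. Its mean square tends to zero by truncating $\bar y$, since $\phi'$ is bounded and Lipschitz. During step 0, the rate follows from $\max_\alpha|\bar y_\alpha|=O_P(\sqrt{\log n})$.

**Initial Matrices.** In the residual network, $\|W_0^l\|_\infty\le3n^{-1/2}$ whp. We assign the zero ket to products with this matrix or its transpose.

In the plain network, suppose $GX$ and $G^\top Y$ have been computed, and the next input is $x\in\mathbb R^{n\times B}$. Let $\Pi_X,\Pi_Y$ project onto the column spaces of $X,Y$, and put $x_\perp=x-\Pi_Xx$. Gaussian conditioning [12, 5] says that, given all vectors computed so far, $(I-\Pi_Y)G(I-\Pi_X)$ has the same law as it would for a fresh copy of $G$. So, on an enlarged probability space,
$$Gx=GX(X^\top X)^{-1}X^\top x+Y(Y^\top Y)^{-1}(G^\top Y)^\top x_\perp+(I-\Pi_Y)Z\,(x_\perp^\top x_\perp/n)^{1/2},$$
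where $Z$ is a standard Gaussian matrix independent of everything before it.

By (F1), $X^\top X/n$, $Y^\top Y/n$ and $x_\perp^\top x_\perp/n$ have positive definite limits. So all coefficients converge, at the required rate during step 0. Also $\|\Pi_YZ\|_2=O_P(1)$. Thus (5) holds with
$$|Gx\rangle=(\text{linear combination of }|GX\rangle,|Y\rangle)+(\text{fresh nondegenerate Gaussian}).\tag{6}$$
Products with $G^\top$ are symmetric.

**Nonlinear Outer Products.** Let $K=Q_s^\epsilon(g_0,\dots,g_s)$ be an earlier update of a hidden matrix, with factors $u,v$. Let $\bar K$ be the same expression with $\epsilon=0$ and factors $\bar u,\bar v$.

At a uniformly random entry, the two gradient histories differ by $o_P(1)$. The function $Q_s$ is bounded, and it is continuous at $(g,0)$ whenever $g_0\ne0$. By (F2) and bounded convergence, $\|K-\bar K\|_2/n\to0$ in probability. So $Kx/n-\bar K\bar x/n$ tends to zero in mean square.

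Given $\zeta_\alpha$, the terms $\beta\ne\alpha$ in $(\bar K\bar x)_\alpha$ are iid. A variance bound gives (5) with
$$|Kx/n\rangle=\mathbb E'\Big[Q_s^0\big((|u_{s'}\rangle\cdot|v_{s'}\rangle')_{s'\le s}\big)\,|x\rangle'\Big],\tag{7}$$
where primes on kets denote an independent copy, over which $\mathbb E'$ averages. This ket is a *bounded function of kets from earlier steps*. The same holds for $K^\top x/n$. The continuity argument also handles the updates of $w^1$ and $w^{L+1}$.

## 4.3 Densities

Let $\mathcal F_t$ be generated by $|w_0^{L+1}\rangle$, by $|w_0^1\rangle\xi_s$ for $s<t$, and by the fresh Gaussians of the steps before $t$. All earlier forward and backward kets are $\mathcal F_t$-measurable. So are $|w_t^1-w_0^1\rangle$ and $|w_t^{L+1}\rangle$.

We use repeatedly that applying nonconstant analytic functions coordinatewise preserves absolute continuity.

**Forward Kets.** We claim that
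$$|h_t^l\rangle=Z_t^l+P_t^l,\tag{8}$$
where $P_t^l$ is $\mathcal F_t$-measurable and $Z_t^l$ is a nondegenerate Gaussian vector independent of $\mathcal F_t$.

For $l=1$, this follows from linear independence of the inputs. In the residual network, (7) then gives (8) in every layer, with $Z_t^l=Z_t^1$.

Whenever (8) holds in a layer up to time $t$, the joint law of $|h_0^l\rangle,\dots,|h_t^l\rangle$ has an everywhere positive density. Since $\phi$ is also Lipschitz, the joint law of $|x_0^l\rangle,\dots,|x_t^l\rangle$ is equivalent to Lebesgue measure on $\phi(\mathbb R)^{(t+1)B}$. This set contains a neighborhood of the origin.

In the plain network this gives (F1) for $G^{l+1}$, and then (6) and (7) give (8) in layer $l+1$. We have proved the claim, and with it the condition on $|v\rangle$ in (R3).

**Backward Kets.** Let $\mathcal A\in\mathcal F_0$ be the event that the absolute value of $|w_0^{L+1}\rangle$ exceeds a sufficiently large constant. It has positive probability. We claim that on $\mathcal A$ the law of $|dh_t^l\rangle$ given $\mathcal F_t$ is absolutely continuous.

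In the plain network, $|dh_t^L\rangle=|w_t^{L+1}\rangle\phi'(|h_t^L\rangle)$. The first factor is nonzero on $\mathcal A$, because updates are bounded. So (8) proves the claim for $l=L$.

The claim in layer $l+1$, up to time $t$, implies (F1) for $G^{l+1\top}$. By (6), the ket of $W_t^{l+1\top}dh_t^{l+1}$ then contains a fresh nondegenerate Gaussian. The coordinates of $\phi'(|h_t^l\rangle)$ are nonzero almost surely, so the claim follows in layer $l$.

In the residual network, (7) and (8) show that coordinate $i$ of $|dh_t^l\rangle$ is the value at $z=Z_{t,i}^1$ of
$$z\mapsto|w_t^{L+1}\rangle\,\phi'(z+P_{t,i}^L)+\sum_{l'=l}^{L-1}R_i^{l'}\phi'(z+P_{t,i}^{l'}).$$
Here the $R_i^{l'}$ are $\mathcal F_t$-measurable and bounded by a constant. On $\mathcal A$, the oscillation of the first term exceeds that of the sum. So this analytic function is nonconstant, and the claim follows.

Thus the joint law of the $|dh_t^l\rangle$, restricted to $\mathcal A$, is absolutely continuous. No coordinate of $\mathring\chi_t$ vanishes, so the condition on $|u\rangle$ in (R3) holds.

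**The First Gradient.** At $t=0$ the event $\mathcal A$ is unnecessary, since $|w_0^{L+1}\rangle\ne0$ almost surely and all $R_i^{l'}$ vanish. So every $|u_0^l\rangle$ and every $|x_0^l\rangle$ has a density.

Each limiting first gradient is an inner product of one of these with a row of $\xi_0$, with $\mathring\chi_0$, or with an independent vector that is nonzero almost surely. This proves (F2). It uses only step 0, so the induction is not circular.

## 4.4 The Full Batch

Here $S=0$, so only steps 0 and 1 need kets, and step 0 is unchanged. We need (R3) only for $|x^{l-1}\rangle$ and $|dh^l\rangle$ with $l\ge3$. Section 4.3 therefore applies from layer 2 upward, once we show that the $2B$ coordinates of $|x_0^1\rangle,|x_1^1\rangle$ are linearly independent.

Put $h=|h_0^1\rangle$ and $y=|u_0^1\rangle$. For a nonzero constant $c_1$,
$$|h_1^1\rangle=h+c_1\operatorname{sgn}(y\xi_0^\top)\xi_0 .$$
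By (6), $y$ has a positive conditional density for almost every $h$. Fix $i$. When $y$ is near plus or minus the $i$th basis vector, the shift equals $\pm z$ for a fixed vector $z$. Its coordinate $z_i$ is $c_1$ times the $\ell^1$ norm of the $i$th input, so $z_i\ne0$.

An almost sure linear relation with coefficients $\lambda,\lambda'$ would therefore give, for both signs and, by continuity, for all $h$,
$$\sum_{i'}\lambda_{i'}\phi(h_{i'})+\lambda'_{i'}\phi(h_{i'}\pm z_{i'})=0 .$$
Subtract the two identities and differentiate in $h_i$:
$$\lambda'_i\big(\phi'(h_i+z_i)-\phi'(h_i-z_i)\big)=0 .$$
Since $\phi'$ is not periodic, $\lambda'_i=0$. This holds for every $i$. Then $\lambda=0$ as well, because $|x_0^1\rangle$ has a density. ∎
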